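# QED expansions to all orders and optimality gaps for M/G/s queues with a smooth hazard rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary M/G/s queue in the Quality-and-Efficiency-Driven (QED) regime, for service times whose hazard rate $h$ is bounded together with all its derivatives and satisfies $a h(a)\to\infty$. This covers all phase-type and lognormal distributions. We prove that the delay probability and the mean queue length have asymptotic expansions to every order in $1/\sqrt s$, and we bound the optimality gaps of the resulting dimensioning rules. For linear costs and arrival rate $\lambda$, square-root staffing is within $O(1)$ servers and $O(1/\sqrt\lambda)$ in cost of the optimum. A rule with three further terms is exactly optimal outside a set of arrival rates of finite Lebesgue measure.

## 1 Introduction

Square-root staffing assigns $s\approx\lambda+\beta\sqrt\lambda$ servers to an offered load $\lambda$, or a load $\lambda=s-\gamma\sqrt s$ to $s$ servers. Either choice leads to the QED regime of Halfin and Whitt [11], in which the utilization tends to one while the delay probability stays away from zero and one.

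Borst et al. [5] used this regime to approximate optimal decisions. Suppose that a server costs $c>0$ and a waiting customer costs $b>0$ per unit time. With $X_s$ the stationary number of customers, the total cost is
$$K_\lambda(s)=cs+b\,\mathbb E(X_s-s)^+. \tag{1}$$
*Asymptotic dimensioning* replaces the last term by its QED limit and optimizes over $\beta$. The resulting errors in the decision and in the cost are the *optimality gaps*.

For exponential service times these gaps are well understood. Janssen et al. [13] and Zhang et al. [21] bounded them using correction terms to the QED limit, and Randhawa [16] showed that such corrections make the cost gap vanish. Sanders et al. [18] treated birth–death systems with admission control, and proved that every further term of the expansion improves their bounds by a factor $\sqrt s$. All these results need a refined expansion as input, and obtain it from an explicit stationary distribution.

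Call-center service times, however, are close to lognormal [8], and then no such formula is available. For general service times, the process limit was found by Reed [17] and Kaspi and Ramanan [14], and the limit of the stationary distributions by Aghajani and Ramanan [2]. For phase-type service with abandonment, Braverman and Dai [6] bounded the error of the limit by $O(1/\sqrt\lambda)$. Corrections are known for deterministic service [12], where the queue reduces to a random walk. The higher-order approximations of Braverman et al. [7] are restricted to one-dimensional chains, and those authors leave the multidimensional case open. To our knowledge, no correction term has been established for the M/G/s queue even with Erlang-2 service times.

In this paper we prove that the expansion exists to all orders when the hazard rate satisfies condition (ii) below, which allows all phase-type and lognormal distributions (Theorem 1). We also prove that the limiting cost is strictly convex (Proposition 1). Together these results bound the optimality gaps at every order, both for the load (Theorem 2) and for the number of servers (Theorem 3). Arrivals are Poisson throughout, and there is no admission control or abandonment.

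The proof uses the age representation of [14], the convolution equation of [17], and the generator comparison of [6, 10]. We iterate the comparison, in the spirit of [3, 7, 20]. The difficulty is that the limit process is infinite-dimensional and its drift has a kink where the last server becomes busy. We show that its Poisson equation can still be solved within a class of piecewise smooth functions, and that this class is preserved by every term in the expansion of the queue's generator.

## 2 Model description

### 2.1 Service systems with general service times and revenues

Customers arrive in a Poisson stream of rate $\lambda<s$ and are served in order of arrival by $s$ servers. Service times are independent with distribution $G$, mean one, density $g$, tail $\bar G=1-G>0$ and hazard rate $h=g/\bar G$.

With $k$ customers present, revenue accrues at rate $r_s(k)$. We write
$$R_s=\mathbb E\,r_s(X_s),\qquad D_s=\mathbb P(X_s\ge s),\qquad Q_s=\mathbb E(X_s-s)^+$$
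for the revenue rate, the delay probability and the mean queue length. As in [18], the subscript $s$ refers to the finite system, and other subscripts refer to expansion coefficients.

### 2.2 QED scaling and refinements

The following conditions are in force throughout.

(i) The load is $\lambda=s-\gamma\sqrt s$ with $\gamma>0$.

(ii) The hazard rate is infinitely differentiable on $[0,\infty)$, each of $h,h',h'',\dots$ is bounded, and $a h(a)\to\infty$ as $a\to\infty$.

(iii) We have $r_s(k)=n_s+q_s\,r(\gamma,(k-s)/\sqrt s)$, where $n_s$ and $q_s>0$ do not depend on $\gamma$. The profile $r(\gamma,x)$ equals $r_-(\gamma,x)$ for $x<0$ and $r_+(\gamma,x)$ for $x\ge0$. The functions $r_\pm$ are smooth on $(0,\infty)\times\mathbb R$, and they and their derivatives grow at most polynomially in $x$, locally uniformly in $\gamma$.

The boundedness in (ii) holds if $|g^{(k)}|\le C_k\bar G$ for all $k\ge0$. This is the case for phase-type distributions, where $h$ has a positive limit, and for lognormal distributions, where $h(a)$ is of order $(\log a)/a$. Condition (ii) implies that $G$ has all moments.

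**Theorem 1.** *Under (i)–(iii), there are infinitely differentiable functions $R_0,R_1,\dots$ on $(0,\infty)$ such that, for every $j\ge 0$,*
$$R_s(\gamma)=n_s+q_s\Big(\sum_{i=0}^j\frac{R_i(\gamma)}{s^{i/2}}+O\big(s^{-(j+1)/2}\big)\Big) \tag{2}$$
*as $s\to\infty$, uniformly for $\gamma$ in compact subsets of $(0,\infty)$.*

The proof is in Appendix A. The coefficients depend on $G$ and are determined by a recursion of Poisson equations. We claim neither closed forms for them nor convergence of the series.

The profiles $\mathbb 1[x\ge0]$ and $x^+$ give, in the sense of (2),
$$D_s(\gamma)\sim\sum_{i\ge0}\frac{D_i(\gamma)}{s^{i/2}},\qquad \frac{Q_s(\gamma)}{\sqrt s}\sim\sum_{i\ge0}\frac{Q_i(\gamma)}{s^{i/2}}. \tag{3}$$
Dimensioning also requires the leading terms to be nondegenerate. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Proposition 1.** *Under (ii), for all $\gamma>0$,*
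$$Q_0''(\gamma)\ \ge\ -D_0'(\gamma)\ \ge\ \phi\big(\Phi^{-1}(D_0(\gamma))\big)\ >\ 0. \tag{4}$$
*Moreover, $D_0$ maps $(0,\infty)$ onto $(0,1)$, and $Q_0(\gamma)\to\infty$ as $\gamma\downarrow0$.*

The proof is in Appendix B. The behavior of the delay probability as $\gamma\downarrow0$ and $\gamma\to\infty$ was studied earlier by Goldberg [9].

By Proposition 1, the limiting cost $K_0(\beta)=c\beta+bQ_0(\beta)$ satisfies $K_0''>0$ and has a unique minimizer in $(0,\infty)$.

## 3 General revenue maximization

We first fix $s$ and maximize $R_s(\gamma)$ over a compact interval $\Gamma\subset(0,\infty)$. The approximation of order $j$ is
$$\gamma_{j,s}=\arg\max_{\gamma\in\Gamma}P_{j,s}(\gamma),\qquad P_{j,s}=\sum_{i=0}^jR_i\,s^{-i/2}.$$

### 3.1 Optimality gaps

**Theorem 2.** *Assume (i)–(iii). Suppose that $R_0$ has a unique maximizer $\gamma_0$ on $\Gamma$, that $\gamma_0$ is interior, and that $R_0''(\gamma_0)<0$. For every $j\ge0$ there is a constant $C$ such that, for all large $s$, the point $\gamma_{j,s}$ is unique and*
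$$\sup_\Gamma R_s-R_s(\gamma_{j,s})\le\frac{Cq_s}{s^{j+1}},\qquad |\gamma_{j,s}-\gamma_s^{\rm opt}|\le\frac{C}{s^{(j+1)/2}}, \tag{5}$$
*where $\gamma_s^{\rm opt}$ is any maximizer of $R_s$ on $\Gamma$.*

*Proof.* Given Theorem 1, this is a standard perturbation argument. Put $J=2j+1$ and $\hat R_s=(R_s-n_s)/q_s$, so that $\sup_\Gamma|\hat R_s-P_{J,s}|=O(s^{-j-1})$.

Choose an interval around $\gamma_0$ on which $R_0''\le-2\kappa<0$. For large $s$, all maximizers of $\hat R_s$, $P_{j,s}$ and $P_{J,s}$ lie in its interior. On this interval $P_{j,s}''$ and $P_{J,s}''$ are bounded and at most $-\kappa$.

Since $P_{J,s}'(\gamma_{j,s})=O(s^{-(j+1)/2})$, we obtain
$$|\gamma_{j,s}-\gamma_{J,s}|=O(s^{-(j+1)/2}),\qquad P_{J,s}(\gamma_{J,s})-P_{J,s}(\gamma_{j,s})=O(s^{-j-1}).$$
This proves the first claim. The second follows from
$$\tfrac\kappa2|\gamma_s^{\rm opt}-\gamma_{J,s}|^2\le P_{J,s}(\gamma_{J,s})-P_{J,s}(\gamma_s^{\rm opt})\le2\sup_\Gamma|\hat R_s-P_{J,s}|.\qquad\square$$

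For example, a fee $c$ per customer and a waiting cost $b$ give $R_s=c\lambda-bQ_s$, with $q_s=\sqrt s$ and $R_0=-K_0$. The hypotheses then hold whenever $\Gamma$ contains the minimizer of $K_0$ in its interior. The unrefined rule misses the optimal load by $O(1)$ and the optimal revenue by $O(1/\sqrt s)$.

### 3.2 Dimensioning under a delay constraint

Fix $\alpha\in(0,1)$, let $\Gamma$ contain $D_0^{-1}(\alpha)$ in its interior, and put $\gamma_s^{\rm opt}=\inf\{\gamma\in\Gamma:D_s(\gamma)\le\alpha\}$.

**Corollary 1.** *Assume (i) and (ii). For every $j\ge0$ and large $s$, the equation $\sum_{i\le j}D_i(\gamma)s^{-i/2}=\alpha$ has a unique solution $\gamma_{j,s}\in\Gamma$. Both $|D_s(\gamma_{j,s})-\alpha|$ and $|\gamma_{j,s}-\gamma_s^{\rm opt}|$ are $O(s^{-(j+1)/2})$.*

*Proof.* By (4), for large $s$ the truncated sum crosses $\alpha$ in $\Gamma$, and its derivative is bounded above by a negative constant. By (3), it is uniformly within $O(s^{-(j+1)/2})$ of $D_s$. $\square$

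## 4 Refined dimensioning

We now fix $\lambda$ and choose the integer $s>\lambda$. In the *cost problem*, $s^{\rm opt}$ is any minimizer of (1), and $\beta_0$ is the minimizer of $K_0$. In the *delay problem*, $s^{\rm opt}$ is the least $s$ with $\mathbb P(X_s\ge s)\le\alpha$, and $\beta_0=D_0^{-1}(\alpha)$. In both cases $\beta_0$ depends on $G$.

**Theorem 3.** *Assume (ii). For either problem there are constants $\beta_1,\beta_2,\dots$ with the following property. Put*
$$\sigma_j=\lambda+\beta_0\sqrt\lambda+\beta_1+\dots+\beta_j\lambda^{(1-j)/2},\qquad s_j=\lceil\sigma_j\rceil .$$
*For every $j\ge0$ there is a constant $C$ such that, for all large $\lambda$,*
$$\lceil\sigma_j-C\lambda^{-j/2}\rceil\le s^{\rm opt}\le\lceil\sigma_j+C\lambda^{-j/2}\rceil. \tag{6}$$
*In the cost problem, also $K_\lambda(s_j)-K_\lambda(s^{\rm opt})\le C\lambda^{-(j+1)/2}$.*

Thus $|s_0-s^{\rm opt}|=O(1)$, and $|s_1-s^{\rm opt}|\le1$ for all large $\lambda$. For $j\ge1$, the rule $s_j$ can fail to be optimal only when $\sigma_j$ is within $C\lambda^{-j/2}$ of an integer. Such $\lambda$ occupy a subset of $[n,n+1]$ of measure $O(n^{-j/2})$. Hence $s_1$ is exactly optimal outside a set of density zero, and $s_3$ outside a set of finite measure.

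*Proof.* Write $\eta=\lambda^{-1/2}$ and $s=\lambda+\beta\sqrt\lambda$. Then
$$\gamma=\beta(1+\beta\eta)^{-1/2},\qquad s^{-1/2}=\eta(1+\beta\eta)^{-1/2}.$$
By (3), the delay probability and $\eta(K_\lambda(s)-c\lambda)$ agree with smooth functions of $(\beta,\eta)$ up to any prescribed power of $\eta$, locally uniformly in $\beta>0$. At $\eta=0$ these functions are $D_0$ and $K_0$.

By the Kiefer–Wolfowitz recursion, waiting times do not increase when a server is added. So for fixed $\beta_l$ and $\beta_r$, the scaled cost is at least $bQ_0(\beta_l)+o(1)$ when $\beta\le\beta_l$, and at least $c\beta_r$ when $\beta\ge\beta_r$. By Proposition 1, the optimal $\beta$ stays in a compact subinterval of $(0,\infty)$. The same monotonicity gives this conclusion for the delay problem.

Let $\Delta(s)=K_\lambda(s+1)-K_\lambda(s)$ in the cost problem, and $\Delta(s)=\alpha-\mathbb P(X_s\ge s)$ in the delay problem. In both cases
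$$\Delta(s^{\rm opt}-1)\le0\le\Delta(s^{\rm opt}).$$
Adding a server increases $\beta$ by $\eta$. Expanding to sufficiently high order, we get $\Delta(s)=H(\beta,\eta)+O(\eta^{j+1})$, where $H$ is smooth and $H(\cdot,0)$ equals $K_0'$ or $\alpha-D_0$.

By (4), $\partial_\beta H>0$ on the compact interval for small $\eta$. The implicit function theorem gives a smooth root $\sum_{i\le j}\beta_i\eta^i+O(\eta^{j+1})$, whose coefficients do not change when the order of expansion is raised. By the mean value theorem,
$$\Delta(s)=\kappa\,\eta\,\big(s-\sigma_j+O(\eta^j)\big), \tag{7}$$
where $\kappa=\kappa(s,\lambda)$ lies between two positive constants. Hence $\sigma_j-C\eta^j\le s^{\rm opt}\le\sigma_j+1+C\eta^j$, which gives (6) after enlarging $C$.

Up to sign, the cost gap is the sum of $\Delta(s)$ over $\min(s_j,s^{\rm opt})\le s<\max(s_j,s^{\rm opt})$. There are boundedly many such $s$, and each has $|s-\sigma_j|\le C\eta^j$. By (7), the sum is $O(\eta^{j+1})$. $\square$

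In the delay problem, for instance, $\gamma=\beta-\beta^2\eta/2+O(\eta^2)$ gives
$$\beta_1=\frac{\beta_0^2}{2}-\frac{D_1(\beta_0)}{D_0'(\beta_0)}.$$

## A Higher-order terms in asymptotic expansions

Fix a compact interval $\Gamma\subset(0,\infty)$ with nonempty interior, and put $\epsilon=s^{-1/2}$. Since expansion coefficients are unique, it suffices to prove Theorem 1 on $\Gamma$.

Constants $C$ may depend on $G$, $\Gamma$, the function at hand and the indices $j,k,m,n,p$. They never depend on $s$, $t$, $\gamma$ or the state. We often suppress $\gamma$ from the notation.

### A.1 State space and regular functions

For smooth $\varphi$ on $[0,\infty)$ let
$$|\varphi|_{k,m}=\max_{i\le k}\sup_{a\ge0}\,(1+a)^{-m}|\varphi^{(i)}(a)|.$$
Call $\varphi$ a *test function* if, for some $m$, this is finite for all $k$. For a linear functional $y$ on test functions put
$$\|y\|_{k,m}=\sup\{|\langle\varphi,y\rangle|:|\varphi|_{k,m}\le1\}.$$
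This norm decreases in $k$ and increases in $m$. Let $\mathcal E$ consist of those $y$ for which, for some $k$, it is finite for all $m$.

The space $\mathcal E$ contains the functionals $\delta_a^{(i)}:\varphi\mapsto\varphi^{(i)}(a)$ and all signed measures with moments of every order. We identify $g$ and $\bar G$ with the measures having these densities. A measure with tail $\bar y(a)=y[a,\infty)$ satisfies
$$y=\bar y(0)\delta_0+\int_0^\infty\bar y(a)\delta_a'\,da,\qquad \|y\|_{1,m}\le|\bar y(0)|+\int_0^\infty(1+a)^m|\bar y(a)|\,da. \tag{8}$$
The operator $A\varphi=\varphi'-h\varphi$ has an adjoint with $\|A^*y\|_{k+1,m}\le C\|y\|_{k,m}$.

The *mass* of $y$ is $x=\langle1,y\rangle$, and the *interface* is $\{x=0\}$. A direction $v=(\dot\gamma,\dot y)\in\mathbb R\times\mathcal E$ has norm $|\dot\gamma|+\|\dot y\|_{k,m}$, and is *tangential* if $\dot y$ has mass zero. We identify $\dot y$ with $(0,\dot y)$.

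Let $F(\gamma,y)$ be defined for $\gamma\in\Gamma$ and $y$ in one of the sets $\{x\ge0\}$, $\{x\le0\}$, $\{x=0\}$. We call $F$ *regular* if it is smooth up to the boundary on every finite-dimensional affine slice, and if for every $j\ge0$ there is an $m$ such that, for all $k\ge2$,
$$|\nabla^jF(\gamma,y)[v_1,\dots,v_j]|\le C(1+\|y\|_{k,m})^m\prod_{i=1}^j\|v_i\|_{k,m}. \tag{9}$$
We write $[v^j]$ when all $j$ directions equal $v$. By polarization, it is enough to check (9) in that case.

It matters that $m$ does not depend on $k$. The map $a\mapsto\delta_a$ is $i$ times differentiable in $\|\cdot\|_{i+1,m}$, and $\|\delta_a^{(i)}\|_{k,m}\le(1+a)^m$ for $i\le k$. Therefore
$$\varphi_j(a):=\frac{1}{j!}\nabla^jF(y)[\delta_a^j]\quad\text{satisfies}\quad|\varphi_j|_{k,jm}\le C(1+\|y\|_{k,m})^m, \tag{10}$$
so it is a test function. Its derivatives in $(\gamma,y)$ obey bounds of the same form.

A *piecewise regular* function $F$ is a pair of regular functions $F_\pm$ on the half-spaces $\{\pm x\ge0\}$. Its value is $F_+$ for $x>0$ and $F_-$ for $x\le0$. We call it *continuous* if $F_+=F_-$ on the interface. In that case all tangential derivatives agree there too.

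### A.2 Expansion of the generator

Let $\nu$ put a unit mass at the elapsed service time of each customer in service, in stationarity. Counting waiting customers as having age zero, we use the Markov state
$$\hat Y_s=\epsilon\big(\nu+(X_s-s)^+\delta_0-s\bar G\big).$$
Its mass is $\epsilon(X_s-s)$. In state $y$ we have
$$\nu=\epsilon^{-2}\bar G+\epsilon^{-1}\check y,\qquad \check y:=y-x^+\delta_0. \tag{11}$$

**Lemma 1.** *For all $m$ and $p\ge2$, $\mathbb E\|\hat Y_s\|_{1,m}^p\le C$.*

*Proof.* Let $\mathsf A$ be the arrival process and $\mathsf Q$ the stationary queue length process. Li and Goldberg [15, Theorem 1] prove that, if interarrival and service times have finite moments of order $p'>2$, then
$$\mathbb P\big(\mathsf Q\ge z/(1-\lambda/s)\big)\le Cz^{-p'/2}\qquad(z>0),$$
where $C$ depends only on $p'$ and the normalized $p'$-th moments. Hence $\|\mathsf Q\|_{L^p}\le C\sqrt s$ for every $p$.

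Customer $i$ enters service at time $\tau_i$ and has service time $S_i$. Entries are counted by the increments of $\mathsf A-\mathsf Q$. So, at time zero,
$$\nu[a,\infty)=\int_{u\le-a}\bar G(-u)\,d\mathsf A(u)-\int_{u\le-a}\bar G(-u)\,d\mathsf Q(u)+\sum_{\tau_i\le-a}\big(\mathbb 1[S_i>-\tau_i]-\bar G(-\tau_i)\big).$$
Integration by parts bounds the second term in $L^p$ by $C\sqrt s\,\bar G(a)$.

Split the other two terms into the time blocks $(-a-l-1,-a-l]$, $l\ge0$. The centered Poisson integral over a block has $p$-th moment at most $Cs^{p/2}\bar G(a+l)$. In the last sum, the terms of a block are martingale differences in order of entry. They are bounded by one and have conditional variance at most $\bar G(a+l)$, and their number is $O(s)$ in $L^p$. The Burkholder–Rosenthal inequality gives the same moment bound.

The first term has mean $(s-\gamma\sqrt s)\int_a^\infty\bar G$. Summing over blocks, we find for every $n$ that
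$$\Big\|\nu[a,\infty)-s\int_a^\infty\bar G\Big\|_{L^p}\le C\sqrt s\,(1+a)^{-n}.$$
Now apply (8) and Minkowski's inequality. $\square$

Let $F$ be continuous and piecewise regular, and put $\mu(y)=A^*\check y-\gamma\delta_0$. With $\varphi_j$ as in (10), define on each half-space
$$L_0F=\varphi_2(0)+\langle\varphi_2,g\rangle+\nabla F[\mu(y)],$$
$$L_iF=\varphi_{i+2}(0)-\gamma\varphi_{i+1}(0)+(-1)^i\big(\langle\varphi_{i+2},g\rangle-\langle h\varphi_{i+1},\check y\rangle\big),\qquad i\ge1.$$
On the interface define
$$J_iF=\frac{1}{(i+1)!}\big(\nabla^{i+1}F_+-\nabla^{i+1}F_-\big)[\delta_0^{i+1}],\qquad i\ge0.$$
The maps $\check y$ and $\mu$ are linear in $(\gamma,y)$ on each half-space. So by (9), (10) and the bound on $A^*$, each $L_iF$ is piecewise regular and each $J_iF$ is regular. Write $\mathcal L_iF=(L_iF,J_iF)$.

For a piecewise regular $f$ and a regular $\chi$ on the interface, put
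$$\Lambda_s(f,\chi)=\mathbb Ef(\hat Y_s)+\lambda\epsilon\,\mathbb E[\chi(\hat Y_s);X_s=s].$$
Lemma 1 gives the crude bound $\Lambda_s(f,\chi)=O(1/\epsilon)$.

**Lemma 2.** *For continuous piecewise regular $F$ and every $j\ge0$,*
$$\sum_{i=0}^j\epsilon^i\Lambda_s(\mathcal L_iF)=O(\epsilon^j).$$

*Proof.* The generator of the queue maps $F$ to
$$\lambda\big(F(y+\epsilon\delta_0)-F(y)\big)+\int h(a)\big(F(y-\epsilon\delta_a)-F(y)\big)\nu(da)+\epsilon\int\nabla F(y)[\delta_a']\,\nu(da).$$
The three terms describe arrivals, departures and aging, and aging is tangential. Each term is integrable by Lemma 1. By Dynkin's formula, their sum has stationary mean zero.

The mass lies in $\epsilon\mathbb Z$ and jumps by $\pm\epsilon$, so every jump stays within one closed half-space. We may therefore apply Taylor's formula of order $j+2$, using $F_+$ if $x>0$ and $F_-$ if $x\le0$. The only exception is an arrival at $x=0$. It requires $F_+$, and so adds the terms $\lambda\epsilon\sum_i\epsilon^iJ_iF$.

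By (11) and the identity $\langle A\varphi,\bar G\rangle=-\varphi(0)$, the remaining terms with one derivative sum to
$$\lambda\epsilon\varphi_1(0)+\epsilon\langle A\varphi_1,\nu\rangle=-\gamma\varphi_1(0)+\langle A\varphi_1,\check y\rangle=\nabla F[\mu(y)].$$
Substituting (11) and $\lambda=\epsilon^{-2}-\gamma\epsilon^{-1}$ in the higher terms shows that the coefficient of $\epsilon^i$ is $L_iF$.

For some $m$, each Taylor remainder is at most $C\epsilon^{j+3}(1+a)^m(1+\|y\|_{1,m})^m$. Also $\int(1+a)^m\nu(da)\le C\epsilon^{-2}(1+\|y\|_{1,m})$. By Lemma 1, the remainders and the terms with $i>j$ contribute $O(\epsilon^j)$. $\square$

The main step is the following solvability result, proved in A.4.

**Proposition 2.** *Let $f$ be piecewise regular and let $\chi$ be regular on the interface. There are a continuous piecewise regular $F$ and a function $\rho\in C^\infty(\Gamma)$ with $L_0F=f-\rho$ and $J_0F=\chi$.*

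*Proof of Theorem 1.* Given $(f,\chi)$, use Proposition 2 to solve successively
$$\mathcal L_0F_0=(f,\chi)-(\rho_0,0),\qquad \mathcal L_0F_l=-\sum_{i=1}^l\mathcal L_iF_{l-i}-(\rho_l,0),\quad l\ge1.$$
Apply Lemma 2 to $F_l$ at order $j+1-l$, multiply by $\epsilon^l$, and sum over $l\le j+1$. The recursion cancels everything except
$$\Lambda_s(f,\chi)=\sum_{l=0}^j\rho_l(\gamma)\epsilon^l+O(\epsilon^{j+1}).$$
Now take $f_\pm=r_\pm(\gamma,x)$. Since $1/(\lambda\epsilon)=\epsilon/(1-\gamma\epsilon)$,
$$\frac{R_s-n_s}{q_s}=\Lambda_s(f,0)+\frac{\epsilon}{1-\gamma\epsilon}\big(r_+(\gamma,0)-r_-(\gamma,0)\big)\Lambda_s(0,1).$$
Both terms have expansions with smooth coefficients. $\square$

### A.3 The limit process

The operator $A$ generates $T_t\varphi(a)=\varphi(a+t)\bar G(a+t)/\bar G(a)$. By (ii), for every $n$, the ratio $\bar G(a+t)/\bar G(a)=\exp(-\int_a^{a+t}h)$ and each of its derivatives in $a$ are at most $C\big((1+a)/(1+a+t)\big)^n$ in absolute value. Hence
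$$\|T_t^*y\|_{k,m}\le C(1+t)^{-n}\|y\|_{k,m+n},\qquad n\ge0. \tag{12}$$
In particular, $\psi_y(t):=\langle T_t1,y\rangle$ satisfies $|\psi_y(t)|\le C(1+t)^{-n}\|y\|_{k,n}$.

Let $B$ be a standard Brownian motion and $W$ an independent Brownian sheet. Put
$$N(t)=\big(B(t)-W(t,1)\big)\delta_0-\int_0^\infty W(t,\bar G(a))\,\delta_a'\,da.$$
This is a Brownian motion in $\mathcal E$, and $\|N(t)\|_{1,m}=O(\sqrt t)$ in every $L^p$. For a service time $S$, the families $W(1,\bar G(a))$ and $\mathbb 1[S\ge a]$ have the same mixed second moments. So by (8), every bilinear form $\mathcal B$ that is bounded in $\|\cdot\|_{2,m}$ satisfies
$$\mathbb E\,\mathcal B[N(1),N(1)]=\mathcal B[\delta_0,\delta_0]+\int_0^\infty\mathcal B[\delta_a,\delta_a]\,g(a)\,da. \tag{13}$$

Let $\Xi(t)=N(t)+\int_0^tT_{t-u}^*A^*N(u)\,du$. Its mass is the centered Gaussian process $\xi(t)=\int_0^t\langle T_{t-u}1,dN(u)\rangle$. Integration by parts gives
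$$\frac{d}{du}\langle T_u\varphi\,T_u\tilde\varphi,\bar G\rangle=-\langle T_u\varphi\,T_u\tilde\varphi,\delta_0+g\rangle.$$
Together with (13), this yields
$$\mathbb E\,\xi(t)\xi(t')=\int_{|t-t'|}^\infty\bar G-\langle T_t1\,T_{t'}1,\bar G\rangle. \tag{14}$$
The subtracted kernel is positive semidefinite and vanishes as $t\to\infty$. Thus
$$\operatorname{Var}\xi(t)\le1,\qquad\operatorname{Var}\big(\xi(t)-\xi(t')\big)\le2|t-t'|,\qquad\operatorname{Var}\int_t^{t+\ell}\xi\le\ell\,\mathbb ES^2. \tag{15}$$

The limit process $Y=Y^y$ is the solution of
$$Y(t)=y+N(t)+\int_0^t\mu(Y(u))\,du. \tag{16}$$
Write $X$ for its mass. By variation of constants, (16) is equivalent to
$$Y(t)=T_t^*y+\Xi(t)-\int_0^tT_{t-u}^*\big(\gamma\delta_0+X^+(u)A^*\delta_0\big)du. \tag{17}$$
Taking masses gives Reed's convolution equation
$$X=\zeta+g*X^+,\qquad \zeta=\xi-\gamma+\psi_{y+\gamma\bar G}. \tag{18}$$
For every continuous input $\zeta$, Picard iteration gives a unique solution $X=\Psi(\zeta)$. Thus (16) has a unique pathwise solution, and $Y$ is a Markov process.

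Let $U=\sum_{i\ge0}G^{*i}$ be the renewal measure. The same iteration shows that $\Psi$ is nondecreasing and convex, and that
$$\Psi(\zeta+\delta)\ge\Psi(\zeta)+\delta\quad(\delta\ge0),\qquad|\Psi(\zeta)-\Psi(\tilde\zeta)|\le U*|\zeta-\tilde\zeta|. \tag{19}$$

Since $G$ has a density, mean one and all moments, $U_0=U-\mathrm{Leb}$ is a finite signed measure on $[0,\infty)$ [19]. With $X^-=\max(-X,0)$, equation (18) reads $X^+=U*(\zeta+X^-)$. Also $|\zeta+X^-|\le|\zeta|$, because $X\ge\zeta$. Hence
$$X^+(t)=\int_0^t(\zeta+X^-)+\Theta(t),\qquad|\Theta|\le|U_0|*|\zeta|. \tag{20}$$
Subtracting this identity at the last preceding zero of $X^+$, if there is one, we obtain
$$\sup_{[0,t]}X^+\le\sup_{0\le u\le u'\le t}\int_u^{u'}\zeta+C\sup_{[0,t]}|\zeta|. \tag{21}$$

**Lemma 3.** *Let $k,m\ge2$, and let all solutions use the same noise and the same $\gamma$.*

*(a) The $L^p$ norm of $\|Y^y(t)\|_{k,m}$ is at most $C(1+t)^2(1+\|y\|_{k,m})$.*

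*(b) $\|Y^y(t)-Y^{y'}(t)\|_{k,m}\le C(1+t)^2\|y-y'\|_{k,m}$.*

*(c) For all $m,n$ there is an $m'$, independent of $k$, such that the $L^2$ norm of $\|Y^y(t)-Y^0(t)\|_{k,m}$ is at most $C(1+t)^{-n}(1+\|y\|_{k,m'})^{m'}$.*

*Proof.* Part (b) follows from (12), (17) and (19).

Let $\bar\zeta$ be the pointwise maximum of the inputs in (18) for the initial states $y$ and $0$. Put
$$\bar X=\Psi(\bar\zeta),\qquad \tilde X=\Psi(\bar\zeta+\gamma/2),\qquad M=\gamma+\sup_{[0,t]}\tilde X^+.$$
By (15), the suprema of $|\xi|$ over unit intervals have uniformly Gaussian tails. Also, for $z>0$,
$$\mathbb P\Big(\int_u^{u'}(\xi-\gamma/2)>z\Big)\le e^{-\gamma z/\mathbb ES^2}.$$
A union bound over integers $u<u'\le t$ in (21) gives
$$\|M\|_{L^p}\le C(1+\|y\|_{k,2})\log(2+t). \tag{22}$$
With (12) and (17), this proves (a).

For (c) we may assume $t\ge1$. On $[0,t]$ we compare
$$\Delta=|(X^y)^+-(X^0)^+|\qquad\text{with}\qquad V=\tilde X^+-\bar X^+.$$
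Both take values in $[0,M]$. The function $\Delta$ vanishes outside $\{\bar X>0\}$ and satisfies $\Delta\le|\psi_y|+g*\Delta$. On $\{\bar X>0\}$ we have $V=\gamma/2+g*V$, and hence
$$V\ge\frac\gamma2,\qquad g*V\le\Big(1-\frac{\gamma}{2M}\Big)V.$$

Let $\ell=t/\lceil\sqrt t\rceil$, and let $\kappa_i\ge0$ be the least constant with $\Delta\le\kappa_iV$ on $[i\ell,t]$. Then $\kappa_0\le2M/\gamma$. Splitting the convolution $g*\Delta$ at lag $\ell$ gives
$$\kappa_{i+1}\le\Big(1-\frac\gamma{2M}\Big)\kappa_i+\frac2\gamma\Big(\sup_{u\ge\ell}|\psi_y(u)|+M\bar G(\ell)\Big).$$
After $\lceil\sqrt t\rceil$ steps,
$$\Delta(t)\le CM^2\Big(e^{-\gamma\sqrt t/(2M)}+\sup_{u\ge\ell}|\psi_y(u)|+M\bar G(\ell)\Big).$$
Use $\ell\ge\sqrt t/2$, the bound $e^{-z}\le C_nz^{-n}$, and (22). It follows that $\|\Delta(t)\|_{L^2}$ satisfies a bound of the form claimed in (c), for every $n$. Inserting this into (17) and using (12) proves (c). $\square$

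### A.4 Proof of Proposition 2

Put $\mathbf e=(\delta_0+g)/2$, which has mass one, and let $\Pi y=y-\langle1,y\rangle\mathbf e$.

**Step 1: reduction to continuous data.** The function $x^+\chi(\Pi y)$ has $J_0=\chi$. Subtracting its image under $\mathcal L_0$, we may assume that $\chi=0$.

Next, the function $\frac12(x^+)^2(f_+-f_-)(\Pi y)$ has $J_0=0$, and its image under $L_0$ jumps by $f_+-f_-$ across the interface. Subtracting again, we may assume that $f$ is continuous.

By (9), $f$ and each of its tangential derivatives are then locally Lipschitz in $y$, also across the interface. The Lipschitz constants are polynomial in the norms of the two points.

**Step 2: construction.** Let $u_t(y)=\mathbb Ef(Y^y(t))$. By Lemma 3, for every $n$ there is an $m$, independent of $k$, such that
$$|u_t(y)-u_t(0)|\le C(1+t)^{-n}(1+\|y\|_{k,m})^m. \tag{23}$$
By the Markov property, for $0\le\tau\le1$,
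$$|u_{t+\tau}(0)-u_t(0)|=\big|\mathbb E[u_t(Y^0(\tau))-u_t(0)]\big|\le C(1+t)^{-n}. \tag{24}$$
We can therefore define
$$\rho=\lim_{t\to\infty}u_t(y),\qquad F(y)=-\int_0^\infty\big(u_t(y)-u_t(0)\big)dt, \tag{25}$$
and $\rho$ does not depend on $y$. The Markov property also gives, as $t\downarrow0$,
$$\mathbb EF(Y^y(t))-F(y)=\int_0^t\big(u_\tau(y)-\rho\big)d\tau=t\big(f(y)-\rho\big)+o(t). \tag{26}$$

**Step 3: tangential derivatives.** We shift the noise so that a tangential perturbation leaves the whole path of $X$ unchanged. A change of measure was used in a related way in [1], to prove uniqueness of the invariant law.

For tangential $v=(\dot\gamma,\dot y)$ define the deterministic functions
$$w=\dot\gamma-U*\psi_{\dot y}',\qquad v_t=T_t^*\dot y+\int_0^t\big(w(u)-\dot\gamma\big)T_{t-u}^*\delta_0\,du.$$
Both are linear in $v$ and independent of $y$. Since $\psi_{\dot y}'(t)=-\langle T_th,\dot y\rangle$, we have
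$$|w(t)|+\|v_t\|_{k,m}\le C(1+t)^2\|v\|_{k,m}.$$
Since $\bar G*U=1$, the mass of $v_t$ is $\psi_{\dot y}(t)-\int_0^t\psi_{\dot y}'=\psi_{\dot y}(0)=0$.

It follows that $Y^y(t)+v_t$ solves (17) with data $(\gamma,y)+v$ and with $B$ replaced by $B+\int_0^\cdot w$. The Cameron–Martin formula gives
$$u_t\big((\gamma,y)+v\big)=\mathbb E\Big[f\big(\gamma+\dot\gamma,Y^y(t)+v_t\big)\exp\Big(-\int_0^tw\,dB-\frac12\int_0^tw^2\Big)\Big].$$

We may differentiate this expression in $v$ any number of times, because only tangential derivatives of $f$ occur. At $v=0$, the $i$-th derivative of the exponential is a Hermite polynomial in $\int_0^t w\,dB$, with $L^p$ norm at most $C\|w\|_{L^2[0,t]}^i$. By Lemma 3(a,b), for every $j$ there are $d$ and $m$, independent of $k$, such that for tangential $v$,
$$|\nabla^ju_t(y)[v^j]|\le C(1+t)^d(1+\|y\|)^m\|v\|^j, \tag{27}$$
$$\big|\big(\nabla^ju_t(y)-\nabla^ju_t(y')\big)[v^j]\big|\le C(1+t)^d(1+\|y\|+\|y'\|)^m\|y-y'\|\,\|v\|^j. \tag{28}$$
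Here $\|\cdot\|=\|\cdot\|_{k,m}$, and $m$ may be enlarged without changing $d$.

On an interval of fixed length, the Landau–Kolmogorov inequality states that
$$\|\omega^{(j)}\|_\infty\le C\big(\|\omega\|_\infty+\|\omega\|_\infty^{1/2}\|\omega^{(2j)}\|_\infty^{1/2}\big).$$
Apply it along tangential segments, using (27) at order $2j$ and taking $n$ large in (23) and (24). It shows that every tangential derivative of the differences in (23) and (24) also decays faster than any power of $t$, with $m$ still independent of $k$.

Consequently $\rho=u_0(0)+\sum_{i\ge0}(u_{i+1}(0)-u_i(0))$ is smooth in $\gamma$, and $F$ has tangential derivatives of all orders, which satisfy (9). A weighted geometric mean of the decay bound and (28) is integrable in $t$. This gives, for a suitable $m$,
$$\big|\big(\nabla^jF(y)-\nabla^jF(y')\big)[v^j]\big|\le C(1+\|y\|+\|y'\|)^m\|y-y'\|^{3/4}\|v\|^j. \tag{29}$$

**Step 4: an ordinary differential equation in the mass.** Let $N_1=\langle1,N\rangle$. By (13),
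$$\operatorname{Var}N_1(1)=2,\qquad \mathbb E\big[N_1(1)\langle\varphi,N(1)\rangle\big]=2\langle\varphi,\mathbf e\rangle.$$
Hence $N_1$ and $\Pi N$ are independent, which is the reason for our choice of $\mathbf e$. Put
$$\mu_1=\langle1,\mu\rangle=-\gamma-\langle h,y\rangle+h(0)x^+,\qquad \mathcal TF=\nabla F[\Pi\mu]+\tfrac12\mathbb E\,\nabla^2F[(\Pi N(1))^2].$$
The operator $\mathcal T$ involves only tangential derivatives. So $\theta=f-\rho-\mathcal TF$ is already well defined, and it is continuous along lines.

Fix $\gamma$ and a state $z$ of mass zero, and let $\omega(x)=F(x\mathbf e+z)$. We claim that $\omega\in C^2(\mathbb R)$ and
$$\omega''+\mu_1\omega'=\theta\qquad\text{along the line }x\mathbf e+z. \tag{30}$$

Start $Y$ at $y=x\mathbf e+z$. The drift $\mu$ is Lipschitz from $\|\cdot\|_{k,m}$ to $\|\cdot\|_{k+1,m}$. So for large $k$, (16) gives
$$Y(t)=y+N(t)+t\mu(y)+O(t^{3/2})$$
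in every $L^p$ as $t\downarrow0$.

Expand $F(Y(t))$ tangentially to second order around $X(t)\mathbf e+z$. The remainder is $O(t^{3/2})$. In the term $\nabla F(X(t)\mathbf e+z)[\Pi N(t)]$, replace $X(t)$ by $x+N_1(t)$. By (29) this costs $O(t^{3/4+1/2})$, and the resulting term has mean zero by independence. In the other derivative terms, replace $X(t)$ by $x$, at a cost of $o(t)$. We obtain
$$\mathbb EF(Y(t))=\mathbb E\,\omega(X(t))+t\,\mathcal TF(y)+o(t).$$
With (26), this shows that
$$\lim_{t\downarrow0}t^{-1}\big(\mathbb E\,\omega(X(t))-\omega(x)\big)=\theta(y).$$
For a compactly supported $C^2$ function $\tilde\omega$ in place of $\omega$, Itô's formula shows that the same limit equals $\tilde\omega''+\mu_1\tilde\omega'$.

On a bounded interval, let $\omega_\delta$ solve $\omega_\delta''+\mu_1\omega_\delta'=\theta-\delta$ with the boundary values of $\omega$. Extend it to a compactly supported $C^2$ function. Suppose that $\delta>0$ and that $\omega-\omega_\delta$ attains its maximum over the interval at an interior point $x$. For every $p$, the probability that $X(t)$ lies outside the interval is $O(t^p)$. So the limit above, applied to $\omega-\omega_\delta$, is at most zero. But it equals $\delta$, a contradiction.

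Hence $\omega\le\omega_\delta$ on the interval, and likewise $\omega\ge\omega_{-\delta}$. Letting $\delta\downarrow0$ proves (30).

**Step 5: all remaining derivatives.** Work on one closed half-space, and let $\partial_x$ denote the derivative along $\mathbf e$. Let $\mathcal K_i$ be the class of functions whose derivatives of order at most $i$ in $x$, and of any tangential order, exist, are continuous on finite-dimensional slices, and satisfy (9).

Step 3 shows that $F\in\mathcal K_0$. Since $\mu$ is linear on the half-space, both $\mathcal T$ and multiplication by $\mu_1$ preserve every $\mathcal K_i$. In particular, $\theta\in\mathcal K_0$.

Solving (30) with an integrating factor expresses $\partial_xF$ in terms of $\theta$, $\mu_1$, and the values of $F$ at $x=0$ and $x=\pm1$. Thus $\partial_xF$ has continuous tangential derivatives of all orders. For tangential $v$, the function $\omega_j(x)=\nabla^jF(x\mathbf e+z)[v^j]$ then satisfies
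$$\omega_j''+\mu_1\omega_j'=\theta_j,\qquad \theta_j:=\nabla^j\theta[v^j]-j\,\nabla\mu_1[v]\,\omega_{j-1}'.$$

To bound $\omega_j'(x)$, take an interval in the half-line with endpoint $x$ and length $\ell=1/(C(1+\|y\|_{k,0}))$. Choose $C$ so that $\ell\le1$ and $\ell|\mu_1|\le1$ on this interval. The mean value theorem and Gronwall's inequality give
$$|\omega_j'(x)|\le C\big(\ell^{-1}\sup|\omega_j|+\sup|\theta_j|\big),$$
with suprema over the interval. Induction on $j$ shows that $F\in\mathcal K_1$.

Finally, if $F\in\mathcal K_i$ with $i\ge1$, then
$$\partial_x^2F=f-\rho-\mathcal TF-\mu_1\partial_xF\in\mathcal K_{i-1},$$
so $F\in\mathcal K_{i+1}$. Hence $F$ is regular on each half-space.

By (13) and the independence of $N_1$ and $\Pi N$, we have $L_0=\partial_x^2+\mu_1\partial_x+\mathcal T$. So (30) says that $L_0F=f-\rho$. The function $F$, its tangential derivatives and $\partial_xF$ are all continuous across the interface, so $J_0F=0$. $\square$

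## B Nondegeneracy of the leading terms

We prove Proposition 1. Start the limit process at $-\gamma\bar G$, so that its mass is $X^\gamma=\Psi(\xi-\gamma)$.

**The limit law.** By (25) and the proof of Theorem 1, every continuous profile has
$$R_0(\gamma)=\lim_{t\to\infty}\mathbb E\,r(\gamma,X^\gamma(t)).$$
In particular, $Q_0(\gamma)=\lim_t\mathbb E\,X^\gamma(t)^+$. Lemma 1 gives tightness, so $\epsilon(X_s-s)$ and $X^\gamma(t)$ converge weakly to the same probability law $\pi_\gamma$.

This law has no atom at zero. To see this, apply Lemma 2 with $j=1$ to a smooth $F=F(x)$ such that $F''\ge0$ has compact support, $F''(0)=1$ and $|F'|\le\delta$. Then $L_0F=F''+\mu_1F'$ and all $J_iF$ vanish. Hence $\pi_\gamma\{0\}\le\int F''d\pi_\gamma\le C\delta$. It follows that $D_0(\gamma)=\lim_t\mathbb P(X^\gamma(t)>0)$.

The mean number of idle servers is $s-\lambda$, so $\int x^-d\pi_\gamma=\gamma$, and hence $D_0<1$. Since $X^\gamma\ge\xi-\gamma$ and $\operatorname{Var}\xi(t)\to1$, we also have $D_0\ge1-\Phi(\gamma)>0$.

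**The inequalities (4).** Fix $t$. By (19), the convex function $\gamma\mapsto\Psi(\xi-\gamma)(t)$ has slope at most $-1$ on $\mathbb R$. Let $\gamma^*$ be its unique zero, so that $X^\gamma(t)>0$ exactly when $\gamma^*>\gamma$. By monotonicity of $\Psi$, the variable $\gamma^*$ is a 1-Lipschitz function of $\xi\in C[0,t]$.

By (15), the Cameron–Martin unit ball of $\xi$ lies in the unit ball of $C[0,t]$. The Gaussian isoperimetric inequality [4] therefore gives
$$\mathbb P(\gamma^*\le\gamma+\delta)\ge\Phi\big(\Phi^{-1}(\mathbb P(\gamma^*\le\gamma))+\delta\big),\qquad\delta>0.$$
Letting $t\to\infty$, we see that $\Phi^{-1}(1-D_0)$ has slope at least one. This proves $-D_0'\ge\phi(\Phi^{-1}(D_0))>0$, and also $D_0(\gamma)\to0$ as $\gamma\to\infty$.

The function $\gamma\mapsto X^\gamma(t)^+-(\gamma^*-\gamma)^+$ is nonnegative and convex on $(-\infty,\gamma^*]$, and zero on $[\gamma^*,\infty)$. It is therefore convex on $\mathbb R$. Taking expectations and letting $t\to\infty$ shows that $Q_0(\gamma)+\int_1^\gamma D_0$ is convex. That is, $Q_0''\ge-D_0'$.

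**The limits as $\gamma\downarrow0$.** Give $B$ the drift $-1/\int_0^1\bar G$ on $[t-1,t]$. This raises $\xi$ nowhere and lowers $\xi(t)$ by one, so it lowers $X^\gamma(t)$ by at least one. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathbb P(X^\gamma(t)\le0)\le C\,\mathbb P(X^\gamma(t)\le-1)^{1/2},$$
where $C$ depends only on $G$. Since $\int x^-d\pi_\gamma=\gamma$, it follows that $1-D_0(\gamma)\le C\sqrt\gamma$. Hence $D_0$ maps onto $(0,1)$.

Finally, subtract (20) at time $t-\ell$ from (20) at time $t$. For $\gamma\le1$ this gives
$$\mathbb E\,X^\gamma(t)^+\ge\mathbb E\Big(\int_{t-\ell}^t\xi\Big)^+-\gamma\ell-C,$$
again with $C$ depending only on $G$. By (14), the variance of the integral converges as $t\to\infty$, to a limit that tends to infinity with $\ell$. Letting $t\to\infty$, then $\gamma\downarrow0$, and then $\ell\to\infty$ shows that $Q_0(\gamma)\to\infty$. $\square$
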